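# The Memory Cost of Proving Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted server wants to convince a client that an unknown distribution over $[N]$ has some property. Herman and Rothblum [FOCS 2023] showed that, for label-invariant properties, the client can use $\widetilde O(\sqrt N)$ samples while the server runs in $\widetilde O(N)$ time. Both of their parties store about $\sqrt N$ elements. Without a proof, the entropy can be estimated in $\widetilde O(N)$ time and a constant number of words.

We determine how much of this memory is needed, up to polylogarithmic factors, when the accuracy is constant and samples and messages are read once.

* **Either party can run in polylogarithmic memory.** We give a 2-message protocol that outputs a verified histogram, with $\widetilde O(\sqrt N)$ verifier samples and communication and $\widetilde O(N)$ prover time. It verifies the entropy, the support size (under the usual promise), the distance from uniform, and every label-invariant property that can be efficiently decided from a histogram. More generally, $\widetilde O(m)$ bits of memory at either party suffice for $\widetilde O(N/m)$ verifier samples, for every $m\le\sqrt N$.
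* **One of the two parties must pay.** The verifier's sample complexity times the two parties' total memory is $\Omega(N)$. This follows from a known bound for streaming uniformity testing.
* **Tagged samples cannot be made as cheap.** Herman and Rothblum obtain their histogram by tagging $\sqrt N$ or more of the verifier's samples with their probabilities. A prover that does this with $t$ samples and $m=o(N)$ bits of memory needs $t\cdot m=\Omega(N^{3/2})$, provided the communication and the verifier's sample complexity are $o(N)$. This holds even for a trusted prover, and it matches their protocol.

## 1 Introduction

Estimating the entropy of an unknown distribution over $[N]$ takes $\Theta(N/\log N)$ samples. So does estimating its support size or its distance from uniform [VV11]. Checking someone else's estimate is much cheaper. In the interactive proofs introduced by Chiesa and Gur [CG18], a verifier with few samples talks to an untrusted prover. Herman and Rothblum [HR22] showed that $\widetilde O(\sqrt N)$ samples suffice to verify *label-invariant* properties, meaning those that are unaffected by renaming the domain elements.

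Their follow-up [HR23] made the proof *doubly-efficient*: the honest prover uses $\widetilde O(N)$ samples and time. Its guiding goal is that proving should cost about as much as running the analysis without a proof. For the three quantities above, that goal is met in samples and in time.

It is not met in memory. A server that sees its data as a stream can estimate the entropy with $O(N)$ samples and twenty words [ABIS19]. The prover of [HR23] must keep a counter for each of the $\widetilde\Theta(\sqrt N)$ elements that the verifier asks about. Handling them one at a time would take about $N^{3/2}$ samples. The verifier also stores $\widetilde\Theta(\sqrt N)$ elements. This suggests the following questions.

*Can a proof be generated in as little memory as the analysis itself? How much memory do the prover and the verifier need between them?*

### 1.1 This Work: Proofs in Small Memory

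Each party reads its samples and its incoming messages once, in order. Anything that it wants to look at again counts towards its memory (Section 3.1). Distances between distributions are statistical distances.

**Theorem 1.1 (Main result: either party can have small memory).** *Let $\Pi$ be a label-invariant property with an efficient histogram decision procedure (see below). Let $0\le\varepsilon_c<\varepsilon_f\le1$, let $\rho=\varepsilon_f-\varepsilon_c$, and let $1\le m\le\sqrt N$. There is a 2-message proof system, in which both parties have sample access to a distribution $D$ over $[N]$, with the following guarantees for some $q=\mathsf{poly}(\log N,1/\rho)$.*

* *Completeness: if $D$ is $\varepsilon_c$-close to $\Pi$, the honest prover makes the verifier accept with probability at least $0.9$.*
* *Soundness: if $D$ is $\varepsilon_f$-far from $\Pi$, no prover makes the verifier accept with probability above $0.1$.*
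* *Doubly-efficient prover: the honest prover uses at most $Nq$ samples and time.*
* *Efficient verification: the verifier's samples and time, and the communication, are at most $(N/m)\,q$.*
* *Memory: one party uses $mq$ bits and the other uses $q$ bits. Either party can be chosen as the one with $q$ bits.*

Taking $m=\sqrt N$ recovers the sample, time and communication bounds of [HR23], with exponentially less memory for the prover or for the verifier. Soundness is statistical and places no memory bound on a cheating prover.

**The decision condition.** The protocol does not depend on $\Pi$. It leaves the verifier with an approximate histogram of $D$, described by $q$ bits, and this histogram determines the correct answer. The condition says that the answer can be computed from it in $\mathsf{poly}(\log N,1/\rho)$ time (Definition 5.4). For an arbitrary label-invariant property, the theorem holds apart from the cost of this last computation. The corresponding condition in [HR23] lets the prover help with this step, using a procedure whose memory is not restricted.

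**Verified histogram and applications.** With the same bounds and no further condition, the verifier obtains:

* the distance of $D$ from the uniform distribution $U_N$, to within $\rho$;
* the entropy of $D$, to within $\rho$;
* the support size of $D$, to within $\rho N$, under the promise that nonzero probabilities are at least $1/N$.

The trade-off in Theorem 1.1 cannot be improved for any of these tasks.

**Theorem 1.2 (Total memory).** *Let $N$ be even. Consider a proof system that accepts $U_N$ and rejects every distribution that is uniform on $N/2$ elements, each with probability at least $2/3$. If the verifier has $s$ samples and $m_V$ bits of memory, and the honest prover has $m_P$ bits of memory, then*
$$s\cdot(m_V+m_P)\ \ge\ N/13 .$$
*This holds for any number of messages, any communication, and any number of prover samples.*

Theorem 1.2 is the streaming lower bound of Diakonikolas, Gouleakis, Kane and Rao [DGKR19], applied to the two parties together. We include its short proof.

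**Tagged samples.** The protocol of [HR23] delivers more than a histogram. It *tags* the verifier's samples with their approximate probabilities [HR23, Remark 2.2 and Theorem 6.1]. We show that this stronger guarantee has a polynomial price, so their prover is already optimal for it.

Write $\operatorname{err}(p,p')=1-\min\{p/p',\,p'/p\}$. In a *$k$-tagging protocol*, the verifier outputs positive numbers $\pi_1,\dots,\pi_k$ for its own first $k$ samples $z_1,\dots,z_k$. Whenever $\max_zD(z)\le 2/N$ and the prover is honest, we require that with probability at least $0.9$,
$$\frac1k\sum_{j\le k}\operatorname{err}\big(\pi_j,D(z_j)\big)\le 0.01 .$$
There is no soundness requirement. The protocol of [HR23, Theorem 6.1], run with a small constant accuracy parameter, is a $k$-tagging protocol with $k=\widetilde\Theta(\sqrt N)$.

**Theorem 1.3 (Time–space lower bound for tagging).** *Let $N$ be even. Consider a $k$-tagging protocol with $s$ verifier samples and $c$ bits of communication, whose prover has $t$ samples and $m\ge1$ bits of memory. Then*
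$$s+c+m+\frac{t\,m}{\min\{k,\lfloor\sqrt{N/2}\rfloor\}}\ \ge\ \frac N{6000}.$$
*This holds for any number of messages and unlimited verifier memory. In particular, if $k\ge\sqrt N$ and $s,c,m=o(N)$, then $tm=\Omega(N^{3/2})$.*

So a prover with polylogarithmic memory can prove a histogram with $\widetilde O(N)$ samples, but it needs $\widetilde\Omega(N^{3/2})$ samples to produce the tags from which [HR23] derive that histogram.

**On the protocol's complexities.** Fix a small constant accuracy and consider any of the three quantities above. Every proof system satisfies three constraints:

* $s=\Omega(\sqrt N)$, by [CG18, HR22];
* $s+t=\Omega(N/\log N)$, by [VV11], because the two honest parties together form a tester;
* $s(m_V+m_P)=\Omega(N)$, by Theorem 1.2.

Theorem 1.1 meets these constraints up to polylogarithmic factors along the whole trade-off curve.

Theorem 1.3 is tight up to such factors for $\mathsf{polylog}(N)\le m\le k\le\sqrt N$. The prover can count occurrences of $\Theta(m/\log N)$ queried elements at a time, spending $\widetilde O(N)$ samples on each batch. We have not optimized the dependence on $\rho$.

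**Comparison to known results.** To our knowledge, the parties' memory has not previously been studied in this model. Two simple small-memory provers follow from earlier protocols. One runs [HR23] element by element, and draws about $N^{3/2}$ samples. The other forwards $\widetilde O(N)$ samples to the verifier, who learns a candidate distribution and tests it as in [CG18]; this takes linear communication. Theorem 1.1 avoids both costs.

### 1.2 Further Related Work

Later work on verifying distribution properties treats public coins [Her24], general properties [HR24], conditional samples [BBCS26] and privacy [DDTZ26]. Herman and Rothblum [HR25] prove linear lower bounds on the honest prover's sample complexity for several natural properties. Theorem 1.3 gives a super-linear bound, which comes from limited memory.

Entropy estimation in small memory, without a prover, is studied in [ABIS19, AMNW22, Ent26]. Streaming interactive proofs [CTY11] bound the verifier's memory, but they certify functions of a stream that the prover also sees.

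We use several existing ideas. Hiding a genuine sample among decoys goes back to [For87, AH91, BT06], and it underlies the first test of [HR23]. Looking for collisions between a short stored list and a long streamed list is from [DGKR19]. Spending fewer samples on heavier elements is the idea behind [ABIS19], and the waiting-time estimator appears in [AMNW22]. The proof of Theorem 1.3 combines a division into blocks in the style of [BC82] with the cut-and-paste identity of [BJKS04]. The hard distributions are those of [Pan08].

## 2 Technical Overview

### 2.1 The Protocol Behind Theorem 1.1

Fix a probability level $\lambda$. We want the prover to demonstrate that a given amount of mass lies on elements of probability about $\lambda$. After hashing, we may assume that the distribution, now called $P$, has a domain only slightly larger than $1/\lambda$.

**Planting collisions.** The verifier makes two lists, $A$ and $B$. They contain on average $a(P(x)+\lambda)$ and $b(P(x)+\lambda)$ copies of each element $x$, so each list mixes samples from $P$ with uniform elements. The verifier also draws about $g=\mathsf{polylog}(N)$ further samples from $P$ and *plants* each of them in both lists. The prover is asked to point out the planted elements. It gains a point for each correct answer and loses a point for each wrong one.

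**Soundness.** An element $x$ is planted at rate $gP(x)$. It lands in both lists by accident at rate about $ab(P(x)+\lambda)^2$. By the AM–GM inequality, the ratio
$$\frac{gP(x)}{ab\,(P(x)+\lambda)^2}$$
is largest when $P(x)=\lambda$. We choose $ab\approx g/(4\lambda)$ so that the maximum is just above $1$.

Naming $x$ is then profitable only when $P(x)$ is close to $\lambda$. Lighter elements are outnumbered by collisions between uniform elements, and heavier ones by collisions between samples. The best achievable score is therefore proportional to a smoothed version of the mass near $\lambda$.

We play this game on a fine grid of levels. No prover can inflate any level's score, and the normalized true values sum to about $1$. Hence if the normalized scores sum to about $1$, they are close to the true values in $\ell_1$ distance.

**The prover's memory.** The list $A\cap B$ can be long, because heavy elements collide often. However, a heavy element is quickly recognized. The prover examines one element $x$ at a time and stops once $x$ has recurred enough times, or after a time-out. This takes $\widetilde O(1/(P(x)+\lambda))$ samples. Multiplying by the collision rate and summing over $x$ gives $\widetilde O(ab)=\widetilde O(1/\lambda)$ samples in total.

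**The verifier's memory.** To compute the score, the verifier only has to remember the planted elements. The one step that takes substantial memory is computing $A\cap B$. It requires storing the shorter list, and either party can do it.

### 2.2 The Lower Bound for Tagging

Take $k\approx\sqrt N$. The prover can learn about a tagged element only from those of its own samples that hit that element or its partner in the hard distribution. We cut the prover's execution into blocks of at most $k$ samples and at most $m$ bits of communication.

Within a block, the verifier holds $k$ elements, the prover draws $k$ elements, and only $O(m)$ bits connect them to each other and to the other blocks. These bits say little about a typical element of either list. The cut-and-paste identity shows that they also say little about an element that happens to be in both. Each block yields $O(m/N)$ information about a typical tag. Thus $\Omega(N/m)$ blocks are needed, while there are only about $t/k+c/m$ of them.

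### 2.3 Comparison with the [HR23] Protocol

In [HR23], the prover tags every queried element. The verifier checks the tags with one test based on uniform elements and another based on collisions, and Jensen's inequality combines the two. Our game has the same two ingredients, but it merges them into one score and examines only elements that collide. In particular, it never tags a large sample, as Theorem 1.3 requires.

### 2.4 Organization of the Paper

Section 3 defines the model and the notion of histogram. Section 4 analyzes the game for a single level, and Section 5 uses it to prove Theorem 1.1. Sections 6 and 7 prove the lower bounds and do not depend on Sections 4 and 5.

## 3 Preliminaries

We write $\Delta$ for statistical distance and $x^+=\max\{x,0\}$. Entropy, KL divergence and mutual information are measured in nats.

### 3.1 Memory-Bounded Parties

A party with *$m$ bits of memory* is a probabilistic automaton with at most $2^m$ states, which may depend on $N$ and on the accuracy parameters. Its current state determines whether it draws a sample, sends a specified bit, receives a bit, makes an internal move, or halts. The distribution of the next state depends only on the current state and on the sample or bit just received.

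A bit passes when one party is sending and the other is receiving, so the channel stores nothing. A party may draw samples between the bits of an incoming message. The verifier's output is a function of its final state. The bounds $s$, $t$ and $c$ hold for every execution of the honest parties. A cheating prover knows $D$ and is unrestricted.

The lower bounds hold in this non-uniform model. The parties in our protocol are uniform programs whose work space obeys the stated memory bounds. We treat real parameters and Poisson variables as exact. Standard approximations change the error probabilities by less than $0.01$ within the same resource bounds. (A Poisson variable of mean $\nu$ is a sum of $\lceil\nu\rceil$ Poisson variables of mean at most $1$.)

### 3.2 Histograms and Relabeling Distance

The *profile* $\operatorname{prof}(D)$ is the law of the number $D(z)$ for $z\sim D$. A *histogram* is any finitely supported distribution on $(0,\infty)$.

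The function $\operatorname{err}(p,p')$ equals the statistical distance between the uniform distributions on $[0,p]$ and $[0,p']$, so it is a metric. For histograms $v$ and $v'$, let $d(v,v')$ be the minimum of $\mathbb E[\operatorname{err}(p,p')]$ over couplings of $p\sim v$ and $p'\sim v'$. This is a metric, and a variant of the relative earthmover distance of [VV11]. The next claim plays the role of [HR23, Claim 6.4].

**Claim 3.1.** *For distributions $D,D'$ over $[N]$, some relabeling of $D'$ is within statistical distance $d(\operatorname{prof}(D),\operatorname{prof}(D'))$ of $D$.*

*Proof.* Relabel so that both probability vectors are non-increasing. Let
$$n_D(\tau)=|\{z:D(z)>\tau\}|=\mathbb E_{p\sim\operatorname{prof}(D)}\big[\mathbb 1_{\tau<p}/p\big].$$
For any coupling $(p,p')$ of the two profiles,
$$\sum_z|D(z)-D'(z)|=\int_0^\infty|n_D(\tau)-n_{D'}(\tau)|\,d\tau\le\mathbb E\int_0^\infty\Big|\frac{\mathbb 1_{\tau<p}}p-\frac{\mathbb 1_{\tau<p'}}{p'}\Big|\,d\tau=2\,\mathbb E[\operatorname{err}(p,p')].\qquad\square$$

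## 4 Planted Collisions Protocol

### 4.1 The Protocol

Fix a width $w\in(0,1/10]$, an accuracy $\eta\le w$ with $1/\eta$ an integer, and a level $\mu\in(0,2]$. Define
$$\theta(u)=\frac{\cosh^2(u/2)}{\cosh^2(w/2)},\qquad \kappa(u)=(1-\theta(u))^+,\qquad \operatorname{val}(D,\mu)=\mathbb E_{z\sim D}\Big[\kappa\Big(\ln\frac{D(z)}\mu\Big)\Big].$$
The function $\kappa$ vanishes outside $(-w,w)$, and $|\theta'(u)|\le1/2$ for $|u|\le 2w$. The protocol estimates $\operatorname{val}(D,\mu)$. Its parameters are
$$g=\eta^{-2},\qquad L=10\eta^{-4},\qquad \lambda=\frac\mu L,\qquad \Gamma=\frac g{4\lambda\cosh^2(w/2)} .$$
Since $\lambda\le\eta^4/5$, we have $\Gamma\ge\eta^{-6}$. Let $a$ be any number in $[\eta^{-3},\sqrt\Gamma]$, and let $b=\Gamma/a$, so that $b\ge a$. Let $M$ be the power of two with $1/(\eta\lambda)\le M<2/(\eta\lambda)$. Finally, let $r=\lceil C\eta^{-2}\ln(M/\eta)\rceil$ for a sufficiently large constant $C$.

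> **Protocol 4.1: Planted Collisions**
>
> 1. **V: hash.** Choose $h:[N]\times[L]\to[M]$ from a pairwise independent family. Let $P$ be the law of $h(z,\ell)$, where $z\sim D$ and $\ell$ is uniform in $[L]$. Let $Q(x)=(P(x)+\lambda)/(1+\lambda M)$, a mixture of $P$ and the uniform distribution on $[M]$.
> 2. **V: plant.** Draw independently $n_G\sim\mathrm{Poi}(g)$, $n_A\sim\mathrm{Poi}(a(1+\lambda M))$ and $n_B\sim\mathrm{Poi}(b(1+\lambda M))$. Draw $n_G$ *planted* samples from $P$.
> 3. **V: form the lists.** The list $A$ has length $n_G+n_A$. Assign the planted samples to uniformly random distinct positions, and fill the other positions with independent samples from $Q$. Form $B$, of length $n_G+n_B$, in the same way, with the same planted samples and fresh randomness. Send $h,A,B$.
> 4. **P: test.** For each distinct $x\in A\cap B$, draw samples from $P$ until $x$ has appeared $r$ times or $\lfloor re^{w}/\lambda\rfloor$ samples have been drawn. Say that $x$ *passes* if it appeared $r$ times and this took more than $\lfloor re^{-w}/\lambda\rfloor$ samples. Send the set $S$ of passing elements.
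> 5. **V: score.** Compute $X=|\{x\in S: x\text{ was planted}\}|-|\{x\in S:x\text{ was not planted}\}|$.

**Lemma 4.2.** *For every $D$, Protocol 4.1 satisfies the following.*

* ***Completeness.*** *With the honest prover, there is an event $\mathcal E$ of probability at least $1-2\eta^2$ on which $|S|\le4g$, and such that $\mathbb E[(\operatorname{val}(D,\mu)-X/g)^+\,\mathbb 1_{\mathcal E}]\le5\eta$.*
* ***Prover complexity.*** *The honest prover draws at most $9r\eta^{-3}/\lambda$ samples in expectation.*
* ***Soundness.*** *For every prover that always sends at most $4g$ elements, $\mathbb E[(X/g-\operatorname{val}(D,\mu))^+]\le7\eta$.*

### 4.2 Proof of Lemma 4.2

We first show that hashing nearly preserves the value.

**Claim 4.3.** $\mathbb E_h|\operatorname{val}(P,\lambda)-\operatorname{val}(D,\mu)|\le\eta$, *and* $g\,\mathbb E_h\|P\|_2^2\le\eta^2/5$.

*Proof.* For each $(z,\ell)$ we have $P(h(z,\ell))=D(z)/L+\xi$ with $\xi\ge0$. Pairwise independence gives $\mathbb E_h\xi\le1/M\le\eta\lambda$. The function $p\mapsto\kappa(\ln(p/\lambda))$ is $(1/\lambda)$-Lipschitz, and $(D(z)/L)/\lambda=D(z)/\mu$. Averaging over $(z,\ell)$ proves the first bound. For the second,
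$$\mathbb E_h\|P\|_2^2=\mathbb E\big[P(h(z,\ell))\big]\le1/L+\eta\lambda\le2/L=\eta^4/5.\qquad\square$$

Now fix $h$, and put
$$\gamma_x=gP(x),\qquad\alpha_x=a(P(x)+\lambda),\qquad\beta_x=b(P(x)+\lambda).$$
Let $G_x$ be the number of planted copies of $x$, and let $A_x$ and $B_x$ be its multiplicities in the two lists. The variables
$$G_x\sim\mathrm{Poi}(\gamma_x),\qquad A_x-G_x\sim\mathrm{Poi}(\alpha_x),\qquad B_x-G_x\sim\mathrm{Poi}(\beta_x),\qquad x\in[M],$$
are mutually independent. Given all of them, each list is in uniformly random order.

Write $u_x=\ln(P(x)/\lambda)$. When $P(x)>0$, the identity $\cosh^2(u_x/2)=(P(x)+\lambda)^2/(4\lambda P(x))$ gives
$$\alpha_x\beta_x=\gamma_x\,\theta(u_x).\tag{1}$$
An element in both lists is either planted or drawn by accident in each, so
$$\Pr[x\in A\cap B]\le\gamma_x+\alpha_x\beta_x.\tag{2}$$

#### 4.2.1 Completeness

Each element is tested at most once, using fresh samples. We may therefore imagine that all $x\in[M]$ are tested in advance. Let $T$ be the set of those that pass. Given $h$, the set $T$ is independent of the lists, and $S=T\cap A\cap B$.

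Call $T$ *accurate* if it contains every $x$ with $|u_x|\le w-\eta$ and no $x$ with $|u_x|>w+\eta$. For such an $x$, the correct outcome is decided by comparing $r$ with at most two binomial counts, one at each deadline. The mean of each relevant count is at most $re^{-\eta}$ or at least $re^\eta-1$, on the correct side of $r$. By the Chernoff bound, the test errs with probability $e^{-\Omega(\eta^2r)}$. A union bound shows that $T$ is accurate with probability at least $1-\eta^2$.

Fix $h$ and an accurate $T$. The score is a sum of independent terms:
$$X=\sum_{x\in T}\big(2\cdot\mathbb 1[G_x\ge1]-\mathbb 1[x\in A\cap B]\big).$$
We have $2\Pr[G_x\ge1]\ge2\gamma_x-\gamma_x^2$. Together with (1) and (2), this gives
$$\mathbb E X\ge\sum_{x\in T}\gamma_x(1-\theta(u_x))-g^2\|P\|_2^2 .$$
The quantities $\mathbb 1[x\in T](1-\theta(u_x))$ and $\kappa(u_x)$ can differ only when $|u_x|$ is within $\eta$ of $w$, and then they differ by at most $\eta$. Hence
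$$\mathbb EX/g\ge\operatorname{val}(P,\lambda)-\eta-g\|P\|_2^2 .$$

Also, $\mathbb E|S|\le\sum_{x\in T}\gamma_x(1+\theta(u_x))\le2.1g$. Both $X$ and $|S|$ have variance at most $\mathbb E|S|$. It follows that $\mathbb E|X-\mathbb EX|\le2\eta g$. By Chebyshev's inequality, $\Pr[|S|>4g]\le 2.1g/(1.9g)^2\le\eta^2$.

Let $\mathcal E$ be the event that $T$ is accurate and $|S|\le4g$. Averaging over $h$ and applying Claim 4.3 bounds the expected shortfall on $\mathcal E$ by $\eta+\eta+\eta^2/5+2\eta\le5\eta$. $\square$

#### 4.2.2 Honest Prover Complexity

The expected number of samples used to test $x$ is at most
$$\min\Big\{\frac r{P(x)},\frac{2r}\lambda\Big\}\le\frac{3r}{P(x)+\lambda}.$$
By (2), the expected total is at most
$$\sum_{x\in[M]}\big(gP(x)+\Gamma(P(x)+\lambda)^2\big)\frac{3r}{P(x)+\lambda}\le3r\big(gM+\Gamma(1+\lambda M)\big)\le\frac{9r}{\eta^3\lambda}.$$
The last step uses $M<2/(\eta\lambda)$ and $\Gamma\le g/(4\lambda)$. $\square$

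#### 4.2.3 Soundness

Fix the prover's coins. Let $p_x=\Pr[G_x\ge1\mid h,A_x,B_x]$. Given everything that the prover sees, the events $\{G_x\ge1\}$ are independent with probabilities $p_x$, and $S$ is fixed. The conditional mean of $X$ is therefore at most
$$W=\sum_{x\in[M]}(2p_x-1)^+ .$$
Its conditional variance is at most $|S|\le4g$. Thus
$$\mathbb E(X-W)^+\le2\sqrt g=2\eta g.\tag{3}$$

Given $h$, the variable $W$ is a sum of independent $[0,1]$-valued terms. Its mean is at most $\sum_x\mathbb E[p_x\mid h]\le g$, and so is its variance. Therefore
$$\mathbb E\big(W-\mathbb E[W\mid h]\big)^+\le\sqrt g=\eta g.\tag{4}$$

It remains to bound $\mathbb E[W\mid h]$. Here we must account for the prover's seeing multiplicities, which could help it recognize planted elements.

**Claim 4.4.** *For fixed $h$ and every $x$ with $P(x)>0$,*
$$\mathbb E(2p_x-1)^+\le\gamma_x\kappa(u_x)+\gamma_x^2\Big(\frac1{\alpha_x}+\frac1{\beta_x}+\frac32\Big).$$

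*Proof.* Drop the subscript $x$ and write $\theta=\theta(u_x)$. Let $f_e(i,j)=\Pr[G=e,A=i,B=j]$. Then
$$\mathbb E(2p-1)^+=\sum_{i,j}\Big(\sum_{e\ge1}f_e(i,j)-f_0(i,j)\Big)^+\le\Pr[G\ge2]+\sum_{i,j\ge1}\big(f_1(i,j)-f_0(i,j)\big)^+ .$$
The first term is at most $\gamma^2/2$. For $i,j\ge1$, the Poisson probabilities and (1) give
$$\frac{f_0(i,j)}{f_1(i,j)}=\frac{\alpha\beta}{\gamma\, ij}=\frac\theta{ij}.$$
The second term is thus $\gamma e^{-\gamma}\,\mathbb E(1-\theta/Y)^+$, where $Y=(1+\mathrm{Poi}(\alpha))(1+\mathrm{Poi}(\beta))$ has independent factors.

The function $y\mapsto(1-\theta/y)^+$ is $(1/\theta)$-Lipschitz on $(0,\infty)$, and $Y\ge1$. Therefore
$$\mathbb E(1-\theta/Y)^+\le(1-\theta)^++\frac{\alpha+\beta+\alpha\beta}\theta=\kappa(u_x)+\gamma\Big(\frac1\alpha+\frac1\beta+1\Big).\qquad\square$$

Elements with $P(x)=0$ contribute nothing to $W$. For the others, $\gamma_x/\alpha_x\le g/a\le\eta$, and likewise $\gamma_x/\beta_x\le\eta$. Summing Claim 4.4 gives
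$$\mathbb E[W\mid h]/g\le\operatorname{val}(P,\lambda)+2\eta+\tfrac32g\|P\|_2^2 .$$
By Claim 4.3, the expected positive part of $\mathbb E[W\mid h]/g-\operatorname{val}(D,\mu)$ is at most $4\eta$. Adding (3) and (4) gives $7\eta$, which completes the proof of Lemma 4.2. $\square$

## 5 Full Protocol

### 5.1 Obtaining a Verified Histogram

**Theorem 5.1.** *Let $\sigma\in(0,1/2]$ and $1\le m\le\sqrt N$. There is a 2-message protocol, with the resource bounds of Theorem 1.1 for some $q=\mathsf{poly}(\log N,1/\sigma)$, in which the verifier either rejects or outputs a histogram $\hat v$ described by $q$ bits. For every distribution $D$ over $[N]$:*

* *With the honest prover, with probability at least $0.95$ the verifier outputs $\hat v$ with $d(\hat v,\operatorname{prof}(D))\le\sigma$.*
* *With any prover, the probability that it outputs $\hat v$ with $d(\hat v,\operatorname{prof}(D))>\sigma$ is at most $0.01$.*

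Set $w=\sigma/9$ and $\delta=w^2$. The levels are the numbers $\mu_j=e^{-j\delta}$, for integers $j$, that lie in $[e^{-w}w/N,\ e^w]$. There are $J=O(w^{-2}\log(N/w))$ of them. Set
$$\eta=1/\lceil4000J/w^2\rceil,\qquad K=\int_{\mathbb R}\kappa(u)\,du .$$

> **Protocol 5.2: Histogram Verification**
>
> 1. **V–P:** Run Protocol 4.1 independently at every level $\mu_j$, with $a=\min\{m\eta^{-3},\sqrt\Gamma\}$. The verifier's messages are sent one level after another, and then the prover replies for all levels.
> 2. **V:** Reject if any of the variables $n_G,n_A,n_B$ exceeds twice its mean (this is checked when they are drawn), or if any reply has more than $4g$ elements.
> 3. **V:** From the scores $X_j$, compute $v_j=\dfrac{\delta}{gK}X_j^+$ and $V=\sum_jv_j$. Reject if $V<1-4w$. Otherwise output the histogram $\hat v$ that gives mass $v_j/V$ to $\mu_j$.
>
> The honest prover gives up if one of its sets exceeds $4g$ elements. It also gives up if it uses $100$ times the sum, over all levels, of the sample bounds in Lemma 4.2.

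Let $\psi=(\delta/K)\kappa$. The value that $v_j$ is meant to estimate is
$$v_j^*=\frac\delta K\operatorname{val}(D,\mu_j)=\mathbb E_{z\sim D}\big[\psi(\ln(D(z)/\mu_j))\big].$$

**Claim 5.3.** *We have $\delta/K\le5/w$. For every $p\in(0,1]$, $\sum_j\psi(\ln(p/\mu_j))\le1+2w$. Moreover, $1-3w\le\sum_jv_j^*\le1+2w$.*

*Proof.* The function $\kappa$ is concave on $[-w,w]$ and vanishes at the endpoints, so $K\ge w\kappa(0)$. Since $\kappa(0)=\tanh^2(w/2)\ge w^2/5$, we get $\delta/K\le5/w$.

The total variation of $\kappa$ is $2\kappa(0)$. Hence, for every $u$, the Riemann sum $\delta\sum_{j\in\mathbb Z}\kappa(u+j\delta)$ differs from $K$ by at most $2\delta\kappa(0)\le2wK$. This proves both upper bounds.

When $p\in[w/N,1]$, every nonzero term of the sum for $u=\ln p$ belongs to one of our levels. Elements with $D(z)<w/N$ have total mass at most $w$. So $\sum_jv_j^*\ge(1-w)(1-2w)\ge1-3w$. $\square$

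#### 5.1.1 Soundness

The checks in Step 2 can only cause rejection. For the analysis, omit them and replace any oversized reply by the empty set. The other levels' messages are independent of level $j$, so they can be treated as coins of the prover at level $j$. Lemma 4.2 then gives
$$\mathbb E\sum_j(v_j-v_j^*)^+\le J\cdot\frac5w\cdot7\eta\le\frac w{100}.$$
By Markov's inequality, $\sum_j(v_j-v_j^*)^+\le w$ with probability at least $0.99$. Suppose that this holds and that the verifier accepts. Then $1-4w\le V\le1+3w$.

Define weights on pairs $(z,j)$ by
$$\omega(z,j)=\frac{D(z)\,\psi(\ln(D(z)/\mu_j))}{1+3w}\cdot\min\Big\{1,\frac{v_j}{v_j^*}\Big\},$$
with $\omega(z,j)=0$ if $D(z)=0$ or $v_j^*=0$. By Claim 5.3, the $z$-marginal of $\omega$ is at most $D(z)$. The $j$-marginal is $\min\{v_j,v_j^*\}/(1+3w)\le v_j/V$. The total weight is
$$\frac{V-\sum_j(v_j-v_j^*)^+}{1+3w}\ge\frac{1-5w}{1+3w}\ge1-8w .$$
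On the support of $\omega$ we have $\operatorname{err}(D(z),\mu_j)\le w$. Complete $\omega$ to a coupling in any way. The added weight is at most $8w$, and $\operatorname{err}\le1$. Therefore $d(\hat v,\operatorname{prof}(D))\le9w=\sigma$. $\square$

#### 5.1.2 Completeness

Each of $n_G,n_A,n_B$ has mean at least $\eta^{-2}$. By Chebyshev's inequality, each exceeds twice its mean with probability at most $\eta^2$. So, except with probability $5J\eta^2\le0.01$, these checks pass and the event $\mathcal E$ of Lemma 4.2 holds at every level. The prover exceeds its sample budget with probability at most $0.01$.

By Lemma 4.2 and Markov's inequality, the probability that all the events $\mathcal E$ hold but $\sum_j(v_j^*-v_j)^+>w$ is at most $J(5/w)(5\eta)/w\le0.01$.

Outside these three failure events, $V\ge\sum_jv_j^*-w\ge1-4w$, and the verifier accepts. By soundness, its output is accurate except with a further probability of $0.01$. $\square$

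#### 5.1.3 Time and Memory

Here $q$ denotes a sufficiently large polynomial in $\log N$ and $1/\sigma$, which may grow from one occurrence to the next. At every level, $1/\lambda\le Nq$ and $\Gamma\le Nq$. Thus
$$a\le mq,\qquad b\le\max\{\sqrt\Gamma,\Gamma/m\}\le(N/m)q .$$
The checks in Step 2 ensure $|A|\le7a/\eta$ and $|B|\le7b/\eta$. This bounds the verifier's samples and the communication by $(N/m)q$. The prover's sample budget is at most $Nq$.

The verifier can generate both lists one element at a time. To do so and to compute the scores, it keeps the hash function, at most $2g$ planted samples per level, their positions, and counters. The prover tests an element using the hash function and a few counters, and it keeps at most $4g$ passing elements per level. All of this fits in $q$ bits. It remains to assign the computation of $A\cap B$.

**Small prover.** The verifier stores $A$ in a sorted table. It generates $B$ and marks the entries that $B$ hits. It then sends only $h$ and the marked elements, each once and in increasing order. The prover tests each element as it arrives. The honest reply is distributed as before. The new message is a function of the old one, so soundness is preserved. The verifier uses $mq$ bits and the prover uses $q$ bits.

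**Small verifier.** The verifier sends $h$, $A$ and $B$ as it generates them. The prover stores $A$ in a sorted table. When an unmarked entry appears in $B$, the prover marks it and tests it. The prover uses $mq$ bits and the verifier uses $q$ bits.

In both versions, the table is reused from level to level. Each party spends at most $q$ time per sample or list element. This proves Theorem 5.1. $\square$

### 5.2 From Histograms to Label-Invariant Properties

**Definition 5.4.** *A label-invariant property $\Pi$ has an* efficient histogram decision procedure *if there are an accuracy $\sigma$, with $1/\mathsf{poly}(\log N,1/\rho)\le\sigma\le\rho/3$, and a polynomial-time algorithm as follows. The algorithm is given a histogram $v$, together with $N,\varepsilon_c,\varepsilon_f$.*

* *It accepts if $d(v,\operatorname{prof}(D))\le\sigma$ for some $D$ that is $\varepsilon_c$-close to $\Pi$.*
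* *It rejects if $d(v,\operatorname{prof}(D))\le\sigma$ for some $D$ that is $\varepsilon_f$-far from $\Pi$.*

The two cases are disjoint for every label-invariant property. If both held, Claim 3.1 would place the two distributions within distance $2\sigma<\rho$ after relabeling. So efficiency is the only assumption being made.

*Proof of Theorem 1.1.* Run the protocol of Theorem 5.1 and apply the decision procedure to its output. $\square$

**The three quantities.** If a function $f$ is $C$-Lipschitz with respect to $\operatorname{err}$, then $\mathbb E_{\hat v}f$ and $\mathbb E_{\operatorname{prof}(D)}f$ differ by at most $C\sigma$.

* For the distance from uniform, take $f(p)=(1-1/(Np))^+$. It is $1$-Lipschitz, and $\mathbb E_{\operatorname{prof}(D)}f=\Delta(D,U_N)$.
* Under the promise on the minimum probability, $|\operatorname{Supp}(D)|/N=1-\Delta(D,U_N)$.
* For the entropy, let $f(p)$ be $\ln(1/p)$ clipped to $[0,\Lambda]$, where $\Lambda=\ln(N/\sigma)$. It is $(1+\Lambda)$-Lipschitz, because $1-e^{-u}\ge u/(1+\Lambda)$ on $[0,\Lambda]$. Clipping changes the entropy by $\sum_{0<D(z)<\sigma/N}D(z)\ln\frac{\sigma}{ND(z)}\le\sigma$. Hence $\sigma=\Theta(\rho/\log(N/\rho))$ suffices.

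**Remark 5.5 (A constant number of words).** The small prover stores its reply only to keep the protocol at two messages. If it answers "pass" or "fail" to each element at once, it needs $O(\log(N/\sigma))$ bits. The verifier's queries do not depend on these answers, so the analysis is unchanged.

**Remark 5.6 (Stored messages).** Suppose that the small verifier's message is kept on a read-only tape that is not counted as memory. The prover can then enumerate $A\cap B$ by repeated scans, in time $|A|(|A|+|B|)q\le Nq$. Both parties then have polylogarithmic work space. This does not contradict Theorem 1.2, which counts the tape as memory.

## 6 Lower Bound on the Total Memory

We prove Theorem 1.2, following [DGKR19]. Write $N=2n$ and identify the domain with $[n]\times\{\pm1\}$. For $y\in\{\pm1\}^n$, let $D_y(i,e)=(1+ey_i)/N$. Each $D_y$ is uniform on $N/2$ elements.

Compare two experiments. In the first, the verifier samples from $U_N$. In the second, it samples from $D_y$ for a uniformly random $y$. In both, the prover runs the honest strategy on samples from $U_N$ that it generates itself. The acceptance probabilities differ by at least $1/3$.

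Let $Y_\tau$ be the pair of states after the verifier has drawn $\tau$ samples, at the moment when it is about to draw another one or has halted. At that moment, let the prover have advanced to its next communication step, or to its halt. The pair $Y_{\tau+1}$ is obtained from $Y_\tau$ and one fresh verifier sample by the same randomized rule in both experiments. The law of $Y_0$ is the same in both, and $Y_s$ determines the verdict.

In the second experiment, put $\bar y_i=\mathbb E[y_i\mid Y_\tau]$. Given $Y_\tau$, the next sample equals $(i,e)$ with probability $(1+e\bar y_i)/N$. Its KL divergence from $U_N$ is at most its $\chi^2$ divergence, which is $(2/N)\sum_i\bar y_i^2$. By Pinsker's inequality and the independence of the $y_i$,
$$\tfrac12\sum_i\mathbb E\,\bar y_i^2\le\sum_iI(y_i;Y_\tau)\le I(y;Y_\tau)\le(m_V+m_P)\ln2 .$$

By the chain rule and data processing, each sample increases the divergence of the second experiment's state from the first's by at most $4\ln2\cdot(m_V+m_P)/N$. By Pinsker's inequality, the final divergence is at least $2/9$. Hence $s(m_V+m_P)\ge N/(18\ln2)\ge N/13$. $\square$

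## 7 Lower Bound for Tagged Samples

We prove Theorem 1.3. Again write $N=2n$ and use the domain $[n]\times\{\pm1\}$. In this section,
$$D_y(i,e)=\frac{1+ey_i/2}N .$$
Each *pair* $\{(i,1),(i,-1)\}$ has mass $1/n$. It consists of a *heavy* element of probability $3/(2N)$ and a *light* element of probability $1/(2N)$. For an element $u$, let $y^u$ be $y$ with the sign of $u$'s pair flipped.

### 7.1 Setting Up

Choose $y$ uniformly. Since the verifier's memory is unlimited, we may assume that it draws all its samples $Z=(z_1,\dots,z_s)$ at the start.

Interpret the tag $\pi_j$ as the guess "heavy" if $\pi_j>\sqrt3/(2N)$, and as "light" otherwise. A wrong guess incurs $\operatorname{err}\ge1-1/\sqrt3>0.42$. The expected fraction of wrong guesses is thus at most $0.1+0.01/0.42<1/8$.

By averaging, we can fix the verifier's coins and a set of $\min\{k,\lfloor\sqrt n\rfloor\}$ tagged positions on which this bound still holds. After renaming, we may assume that **the verifier is deterministic and $k\le\sqrt n$**.

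**Blocks.** Cut the prover's execution into blocks. A block ends as soon as it contains $k$ samples or $m$ exchanged bits, or when the prover halts. Padding with empty blocks, we may take the number of blocks to be
$$B=\lfloor t/k+c/m\rfloor+1 .$$
The *record* of a block consists of the prover's initial state, the bits exchanged together with their directions, and the prover's final state. There are at most $2^m\cdot(2\cdot4^m)\cdot2^m\le e^{4m}$ possible records.

Let $Q_{y,Z}$ be the law of the sequence of records $(R_1,\dots,R_B)$ when the verifier holds $Z$ and the prover samples from $D_y$. The guesses are a function of $Z$ and these records.

Give each block its own fresh samples $X=(x_1,\dots,x_k)$, of which it uses a prefix. Then
$$\Pr[R_\ell=\varrho\mid R_{<\ell},Z,X]=\phi(\varrho;R_{<\ell},Z)\cdot\chi(\varrho;X).\tag{5}$$
Here $\phi$ indicates that $\varrho$ starts in the correct state and agrees with the verifier's behavior. The factor $\chi$ is the probability that the prover produces $\varrho$, when it starts in the initial state of $\varrho$ and is given $X$ and the incoming bits of $\varrho$. Neither function depends on $y$.

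### 7.2 One Block Reveals Little

Let $\operatorname{Hel}(F,F')=\|\sqrt F-\sqrt{F'}\|_2$. This is a metric, and its square is at most both $\|F-F'\|_1$ and $\mathrm{KL}(F\|F')$.

**Lemma 7.1.** *Fix $y$, and let $Z\sim D_y^s$ and $X\sim D_y^k$ be independent. Let $R$ take at most $e^{4m}$ values and satisfy $\Pr[R=\varrho\mid Z,X]=\Phi(\varrho;Z)\chi(\varrho;X)$ for nonnegative functions $\Phi$ and $\chi$. Let $\nu^{j,u}$ be the law of $R$ given $z_j=u$. Let $\tilde\nu^{j,u}$ be the same law when $X$ is instead drawn from $D_{y^u}^k$. If $k\le\sqrt n$, then*
$$\frac1k\sum_{j\le k}\mathbb E_{u\sim D_y}\,\mathrm{KL}(\nu^{j,u}\,\|\,\tilde\nu^{j,u})\le\frac{321\,m}n .$$

*Proof.* Let $\nu$ be the law of $R$. A subscript $(l,x)$ denotes conditioning on $x_l=x$. The product form and the independence of $Z$ and $X$ give the pointwise identity
$$\nu^{j,u}_{l,x}\cdot\nu=\nu^{j,u}\cdot\nu_{l,x}.$$
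Since $\operatorname{Hel}^2(F,F')=2-2\sum\sqrt{FF'}$, we obtain the cut-and-paste bound
$$\operatorname{Hel}(\nu^{j,u}_{l,x},\nu)=\operatorname{Hel}(\nu^{j,u},\nu_{l,x})\le\operatorname{Hel}(\nu^{j,u},\nu)+\operatorname{Hel}(\nu_{l,x},\nu).\tag{6}$$

Fix $j$ and $u$. Let $x^+$ and $x^-$ be the heavy and light elements of $u$'s pair under $D_y$. Let $H\subseteq[k]$ be the set of positions at which $X$ hits this pair. The law of $H$ is the same under $D_y$ and $D_{y^u}$. Given $H$, so is the law of the samples outside $H$. By convexity, the divergence is at most the average over $H$ of the divergence conditioned on $H$. We consider three cases.

**No hits.** The conditional divergence is zero.

**At least two hits.** By data processing, the conditional divergence is at most
$$|H|\cdot\mathrm{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac14)\big)\le|H| .$$
The total contribution of this case is at most $\mathbb E[|H|(|H|-1)]\le k^2/n^2$.

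**Exactly one hit.** The event $H=\{l\}$ has probability at most $1/n$. Let $F^\pm$ be the law of $R$ given $z_j=u$, $H=\{l\}$ and $x_l=x^\pm$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\big(\tfrac34F^++\tfrac14F^-\,\big\|\,\tfrac14F^++\tfrac34F^-\big)\le\sum_\varrho\frac{(F^+-F^-)^2}{F^++F^-}\le2\operatorname{Hel}^2(F^+,F^-).$$

The law $F^\pm$ is obtained from $\nu^{j,u}_{l,x^\pm}$ by conditioning on no other hit, an event of probability at least $1-k/n$. So $\operatorname{Hel}^2(F^\pm,\nu^{j,u}_{l,x^\pm})\le2k/n$. By (6) and the triangle inequality,
$$\operatorname{Hel}(F^+,F^-)\le2\sqrt{2k/n}+2\operatorname{Hel}(\nu^{j,u},\nu)+\operatorname{Hel}(\nu_{l,x^+},\nu)+\operatorname{Hel}(\nu_{l,x^-},\nu).$$
By the Cauchy–Schwarz inequality, the conditional divergence is therefore at most
$$8\Big[\frac{8k}n+4\operatorname{Hel}^2(\nu^{j,u},\nu)+\operatorname{Hel}^2(\nu_{l,x^+},\nu)+\operatorname{Hel}^2(\nu_{l,x^-},\nu)\Big].\tag{7}$$

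**Averaging.** For $u\sim D_y$ we have $\mathbb E_u\operatorname{Hel}^2(\nu^{j,u},\nu)\le I(z_j;R)$. The pair of $u$ is uniform among the $n$ pairs, and every element has probability at least $1/(4n)$. Hence the last two terms inside the brackets in (7) have expected sum
$$\frac1n\sum_x\operatorname{Hel}^2(\nu_{l,x},\nu)\le4\,I(x_l;R).$$
Combining the three cases,
$$\mathbb E_u\,\mathrm{KL}(\nu^{j,u}\|\tilde\nu^{j,u})\le\frac{65k^2}{n^2}+\frac{32k}n\,I(z_j;R)+\frac{32}n\sum_{l\le k}I(x_l;R).$$
By independence, each of $\sum_{j\le k}I(z_j;R)$ and $\sum_{l\le k}I(x_l;R)$ is at most the entropy of $R$, which is at most $4m$. Averaging over $j$ and using $k^2\le n$ gives $(65+256m)/n\le321m/n$. $\square$

### 7.3 Proof of Theorem 1.3

Let $y$ be uniform, let $Z\sim D_y^s$, and let $j$ be uniform in $[k]$. Write $y'=y^{z_j}$.

**Summing over blocks.** Let $\chi_y(\varrho)=\mathbb E_{X\sim D_y^k}\,\chi(\varrho;X)$. For fixed $y$ and block $\ell$, define
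$$\Phi_\ell(\varrho;Z)=\mathbb E_{R_{<\ell}\sim Q_{y,Z}}\,\phi(\varrho;R_{<\ell},Z).$$
In the chain rule, the verifier's factor in (5) cancels from every likelihood ratio. Therefore
$$\mathrm{KL}(Q_{y,Z}\|Q_{y',Z})=\sum_{\ell\le B}\sum_\varrho\Phi_\ell(\varrho;Z)\,\chi_y(\varrho)\ln\frac{\chi_y(\varrho)}{\chi_{y'}(\varrho)} .$$

The logarithm depends on $Z$ only through $z_j$. Averaging the $\ell$-th term over $Z$ thus gives exactly $\mathbb E_u\mathrm{KL}(\nu^{j,u}\|\tilde\nu^{j,u})$ for the variable $R=R_\ell$. This variable satisfies the hypothesis of Lemma 7.1 with $\Phi=\Phi_\ell$. Hence
$$\mathbb E\,\mathrm{KL}(Q_{y,Z}\|Q_{y',Z})\le\frac{321\,mB}n\le\frac{321}n\Big(\frac{tm}k+c+m\Big).\tag{8}$$

**Correct guesses require large divergence.** Let $e(y,Z,j)$ be the probability that the $j$-th guess is wrong, given $y$ and $Z$. We know that $\mathbb E\,e(y,Z,j)\le1/8$. The correct guesses under $y$ and $y'$ are opposite, so
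$$e(y,Z,j)+e(y',Z,j)\ge1-\Delta(Q_{y,Z},Q_{y',Z}).\tag{9}$$

Let $\mathcal U$ be the event that no other verifier sample lies in the pair of $z_j$. It has probability at least $1-s/n$. The map $(y,Z,j)\mapsto(y',Z,j)$ is an involution that preserves $\mathcal U$. On $\mathcal U$, it changes the probability of an outcome by a factor of $3$ or $1/3$. Consequently,
$$\mathbb E[e(y',Z,j)\mathbb 1_{\mathcal U}]\le3\,\mathbb E\,e(y,Z,j)\le3/8 .$$
Multiplying (9) by $\mathbb 1_{\mathcal U}$ and taking expectations gives
$$\frac sn+\mathbb E\,\Delta(Q_{y,Z},Q_{y',Z})\ge\frac12 .$$

If $s\ge n/4$, the theorem holds. Otherwise the expected statistical distance is at least $1/4$. By the inequalities of Pinsker and Jensen, the left side of (8) is then at least $1/8$. Therefore
$$\frac{tm}k+c+m\ge\frac n{2568}\ge\frac N{6000}.\qquad\square$$
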